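# Leave-One-Out Distinguishability Is Maximal at the Differing Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out distinguishability (LOOD) measures how far a model's prediction distribution moves when a record is added to its training set. Ye, Borovykh, Hayou and Shokri proved that, for Gaussian processes with suitably normalized kernels, the added record is a **stationary point** of LOOD as a function of the query. Their proof computes the gradient by block matrix inversion. This note replaces the computation with Bayes' rule and one use of Jensen's inequality. The argument also proves more: the added record is a **global maximizer** of LOOD, for every kernel and any number of queries or added records.

## 1 Introduction

Which prediction of a model reveals the most about a given training record $S$? Ye et al. (2024) study this question for Gaussian process (GP) regression. They measure the *leakage* at a query $Q$ by $\mathrm{LOOD}(Q)$, the KL divergence between the predictions made without and with $S$. Their main theorem (Theorem 4.1 there) states that $\nabla_Q\mathrm{LOOD}(Q)=0$ at $Q=S$ if the kernel satisfies, at every training point $x$,

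$$\text{(i)}\quad K(x,x)=1,\qquad\qquad \text{(ii)}\quad \frac{\partial K(x,x')}{\partial x}\Big|_{x'=x}=0 .$$

Their proof splits the gradient into three terms and inverts the enlarged kernel matrix blockwise. It then evaluates the posterior means, the variances and their derivatives at $S$, and finds that one term vanishes and the other two cancel. I know of no other published proof. They support the stronger claim that $S$ *maximizes* LOOD by experiments.

The stronger claim is the easier one to prove. Adding $S$ reweights the posterior of the random function $f$ by a factor $W$ that depends only on $f(S)$. An observer of $f(Q)$ therefore has likelihood ratio $\mathbb E[W\mid f(Q)]$, and

$$\mathrm{LOOD}(Q)=-\mathbb E\log \mathbb E[W\mid f(Q)]\ \le\ -\mathbb E\log W=\mathrm{LOOD}(S).$$

The gradient vanishes at a maximum, so **no derivative has to be computed**.

Section 2 credits the ideas behind this argument, Section 3 fixes the model, and Section 4 states the results. The complete proof of the theorem is Appendix A.1. It uses no result of Ye et al.

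## 2 LOOD and its Connections to Earlier Work

**Definition 2.1** (KL LOOD; Ye et al., 2024). Let $D'$ be the dataset $D$ with the records $S$ appended, and let $Q$ be a finite list of queries. Write $f_D(Q)$ and $f_{D'}(Q)$ for the laws of the predictions on $Q$ after training on $D$ and $D'$. Then

$$\mathrm{LOOD}(Q):=\mathrm{KL}\big(f_D(Q)\,\|\,f_{D'}(Q)\big).$$

When $S$ is used as a query, it stands for the inputs of its records.

***Sufficient statistics.*** Passing to a statistic cannot increase KL divergence, and passing to a sufficient statistic preserves it (Kullback and Leibler, 1951). The Jensen step above is the standard proof of this fact. The contribution of this note is to recognize the theorem of Ye et al. as an instance of it, with $f(S)$ as the sufficient statistic.

***Case deletion and membership inference.*** Treating the removal of a record as a reweighting of the posterior, and studying its effect through marginals, is standard in Bayesian influence analysis (Weiss and Cook, 1992; Weiss, 1996; Bradlow and Zaslavsky, 1997). The closest idea in the privacy literature is due to Sablayrolles et al. (2019, Theorem 2). They show that optimal membership inference against a posterior sample uses the model only through its loss on the target record.

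***Divergences between Gaussian processes.*** Matthews et al. (2016) reduce divergences between processes to finite marginals, using densities that depend on finitely many function values. Ishibashi and Hino (2020, 2021) calculate the divergence between entire GP posteriors that differ by one observation. Their formula, the data processing inequality and a separate evaluation of $\mathrm{LOOD}(S)$ would also give maximality for one record. The proof here needs neither calculation. Maciazek (2026) bounds Rényi divergences between neighbouring GP posteriors uniformly over query sets, by matrix methods.

## 3 The Gaussian Process Framework for LOOD

***Posterior distributions.*** Let $K$ be a symmetric positive semidefinite kernel, and let $f\sim GP(0,K)$. Labels are $y=f(x)+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $\sigma^2>0$. By Bayes' rule, the posterior $P_D$ has a density with respect to the prior proportional to

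$$\prod_{(x,y)\in D}\exp\Big(-\frac{(y-f(x))^2}{2\sigma^2}\Big).\tag{1}$$

For a given $Q$, only the values of $f$ on $D'$ and $Q$ matter, so all distributions may be taken to be finite-dimensional.

***Prediction distributions.*** The prediction law $f_D(Q)$ is the law of $f(Q)$ under $P_D$. It is Gaussian (Rasmussen and Williams, 2006, Chapter 2), with mean and covariance

$$\mu(Q)=K_{QD}(K_{DD}+\sigma^2I)^{-1}y_D,\qquad \Sigma(Q)=K_{QQ}-K_{QD}(K_{DD}+\sigma^2I)^{-1}K_{DQ}.\tag{2}$$

Here $K_{XZ}$ is the matrix of kernel values between $X$ and $Z$. Write $\mu',\Sigma'$ for the same quantities under $D'$.

For a single query with $K(Q,Q)>0$, both variances are positive, because reweighting by (1) cannot turn a nondegenerate Gaussian into a point mass. Definition 2.1 then reads

$$2\,\mathrm{LOOD}(Q)=\frac{\Sigma(Q)}{\Sigma'(Q)}-\log\frac{\Sigma(Q)}{\Sigma'(Q)}-1+\frac{(\mu(Q)-\mu'(Q))^2}{\Sigma'(Q)}.\tag{3}$$

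Whenever gradients appear, $Q$ ranges over an open neighbourhood of $S$ in $\mathbb R^d$. For inputs on a sphere, use local coordinates.

## 4 Maximizing LOOD to Prove Stationarity

***Analysis: no query leaks more than the differing data.***

**Theorem 4.1.** *For every kernel $K$ and all finite $D$, $S$ and $Q$,*

$$\mathrm{LOOD}(Q)\le \mathrm{LOOD}(S).$$

*In particular, let $S$ and $Q$ be single points. If $K(S,S)>0$ and the maps $Q\mapsto K(Q,Q)$ and $Q\mapsto K(Q,x)$, for $x\in D'$, are differentiable at $S$, then*

$$\nabla_Q\mathrm{LOOD}(Q)\big|_{Q=S}=0 .$$

See Appendix A.1 for the proof. This contains the theorem of Ye et al. The differentiability hypothesis is implicit in their gradient formula and their proof, which differentiates (2) term by term. Of condition (i), only $K(S,S)>0$ is needed, and the derivative in (ii) need not vanish. The three-term expression in their statement is the gradient of the right side of (3), so it too is zero at $S$.

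***Additional queries do not increase the maximal leakage.*** Since $Q$ may have any length, Theorem 4.1 explains why the optimized query sets of Ye et al. (2024, Appendix E.1) never beat the single query $S$. The theorem requires the two datasets to agree outside $S$. It therefore does not apply under data-dependent normalization, where they do find better queries (their Appendix D.4).

***The kernel alone determines the maximizers.*** The following supplement is not used in the proof of Theorem 4.1. It identifies the cases of equality and weakens the smoothness assumption.

**Proposition 4.2.** *Let $S$ and $Q$ be single points, with $K(S,S)>0$.*

*(a) If $K(Q,Q)>0$, then $\mathrm{LOOD}(Q)=\mathrm{LOOD}(S)$ if and only if $K(Q,S)^2=K(Q,Q)K(S,S)$.*

*(b) If the two maps $Q\mapsto K(Q,Q)$ and $Q\mapsto K(Q,S)$ are differentiable at $S$, then the gradient of LOOD at $S$ exists and is zero.*

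See Appendix A.2 for the proof. By (a), $S$ is the unique best single query under the RBF kernel. By (b), a kernel with unit diagonal that satisfies (ii) needs no further smoothness.

## 5 Conclusions

The differing data is a stationary point of LOOD because it is a global maximizer. It is a global maximizer because the likelihood ratio of the two posteriors depends only on the prediction at that data. Kernel normalization plays no role.

***Future Works.*** The proof relies on exact Bayesian updating. Ye et al. observe approximate maximality for networks trained by SGD, and the present argument does not cover that case.

## Appendix A: Deferred Proofs for Section 4

### A.1 Proof of Theorem 4.1

Let $\mathbb E$ denote expectation under $P_D$. Dividing (1) for $D'$ by (1) for $D$ gives

$$W:=\frac{dP_{D'}}{dP_D}=C\prod_{(x,y)\in S}\exp\Big(-\frac{(y-f(x))^2}{2\sigma^2}\Big)$$

for a constant $C>0$. Thus $W$ is a bounded positive function of $f(S)$. Its logarithm is quadratic in a Gaussian vector, and so is integrable.

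For every Borel set $A$,

$$P_{D'}\big(f(Q)\in A\big)=\mathbb E\big[\mathbf 1_{f(Q)\in A}\,W\big]=\mathbb E\big[\mathbf 1_{f(Q)\in A}\,\mathbb E[W\mid f(Q)]\big].$$

So the density of $f_{D'}(Q)$ with respect to $f_D(Q)$, evaluated at $f(Q)$, is $\mathbb E[W\mid f(Q)]>0$. For $Q=S$ this is $W$ itself. By the definition of KL divergence and the conditional Jensen inequality,

$$\mathrm{LOOD}(Q)=-\mathbb E\log\mathbb E[W\mid f(Q)]\ \le\ -\mathbb E\log W=\mathrm{LOOD}(S).$$

Under the additional hypotheses, $K(Q,Q)>0$ near $S$, so (2) and (3) show that LOOD is differentiable at $S$. It has a maximum there, so its gradient is zero. $\qquad\blacksquare$

### A.2 Proof of the supplementary Proposition 4.2

Assume $K(Q,Q)>0$. In part (b), this holds near $S$ by continuity. Taking moments under $P_D$, put

$$c=\mathrm{Cov}(f(Q),f(S)),\qquad \alpha=\Sigma(S)+\sigma^2,\qquad r=y_S-\mu(S),\qquad t(Q)=\frac{c^2}{\alpha\,\Sigma(Q)}.$$

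Conditioning the Gaussian pair $(f(Q),\,f(S)+\varepsilon)$ on its second coordinate being $y_S$ gives $\mu'(Q)=\mu(Q)+cr/\alpha$ and $\Sigma'(Q)=\Sigma(Q)-c^2/\alpha$. Hence (3) becomes $2\,\mathrm{LOOD}(Q)=\Phi(t(Q))$, where

$$\Phi(t)=\log(1-t)+\Big(1+\frac{r^2}{\alpha}\Big)\frac{t}{1-t},\qquad \Phi'(t)=\frac{t+r^2/\alpha}{(1-t)^2}.$$

Since $t(S)=\Sigma(S)/\alpha<1$, the function $\Phi$ is strictly increasing and Lipschitz on $[0,t(S)]$. Moreover,

$$\alpha\,\big(t(S)-t(Q)\big)=\Sigma(S)-\frac{c^2}{\Sigma(Q)}=\min_{a\in\mathbb R}\mathrm{Var}\big(f(S)-af(Q)\big)\ge 0.\tag{4}$$

(a) By (4), equality holds exactly when $f(S)-af(Q)$ is $P_D$-almost surely constant for some $a$. The density (1) is positive, so this is equivalent to the same statement under the prior. That statement is $K(S,S)-K(Q,S)^2/K(Q,Q)=0$.

(b) Take $a=1$ in (4). By (2), posterior variances are at most prior variances. Hence, for a constant $C_1$ independent of $Q$,

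$$0\le \mathrm{LOOD}(S)-\mathrm{LOOD}(Q)\le C_1\big(K(Q,Q)-2K(Q,S)+K(S,S)\big).$$

The right side is nonnegative, vanishes at $S$ and is differentiable there. It is therefore $o(\|Q-S\|)$, which proves the claim. $\qquad\blacksquare$

Some regularity of $Q\mapsto K(Q,Q)$ is necessary in any version of the stationarity theorem. The kernel $K(x,x')=1+\mathbf 1\{x=x'\notin D'\}$ satisfies (i) and (ii) at the training points. Its LOOD is constant outside $D'$, and by (a) that constant is smaller than $\mathrm{LOOD}(S)$. So LOOD is not even continuous at $S$ for this kernel.
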